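\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\FF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}

\title{Nonparametric regression on low dimensional sets:\\ the exact price of the ambient dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a $\beta$-H\"older regression function on $\R^D$ from $n$ observations whose covariates lie on an unknown $d$-dimensional set, with no restriction on the size of $D$. We determine the minimax rate as a joint function of $n$ and $D$, for every $\beta>0$, when the set is a submanifold of regularity $\alpha\ge1$ and when it only has covering dimension $d$ (which behaves as $\alpha=1$). The upper and lower bounds match up to constants free of $D$, except for finitely many values of $d$, where a logarithm remains. The familiar exponent $\beta/(2\beta+d)$ is valid uniformly in $D$ if and only if $\beta\le\min(2\alpha,\alpha+d/2)$. We also prove that priors built on the eigenvectors of a graph Laplacian with Gaussian weights attain this exponent adaptively, with neither a manifold nor a density, as long as $D=n^{o(1)}$. On general sets, and for $\beta$ above the threshold, no procedure attains it in a larger range of $D$.
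\end{abstract}

\section{Introduction}

Nonparametric methods are routinely applied to covariates with more coordinates than there are observations. The usual explanation for their success is that the covariates occupy a set of small dimension $d$ inside $\R^D$. A regression function of smoothness $\beta$ can then be estimated at the \emph{intrinsic rate} $n^{-\beta/(2\beta+d)}$, in which $D$ does not appear. Rosa and Rousseau \cite{RR} proved that Bayesian procedures based on the Laplacian of a random geometric graph reach this rate, up to logarithms, for every $\beta>0$. They assume that the covariates lie on a closed submanifold of regularity $\alpha\ge(\beta+3)\vee6$, with a density of regularity $\beta-1$ if $\beta>1$.

As in most of this literature, the support is fixed while $n\to\infty$. In that regime its regularity plays no role in the minimax rate: a bound on its covering numbers is enough. The motivation, however, is a regime where $D$ is large compared with $n$, and the constants hidden in the rate then matter. We ask whether the intrinsic rate survives when $D$ grows, what replaces it when it does not, and how much of the manifold hypothesis is needed.

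\medskip
\noindent\textbf{Related works:}
On a fixed smooth submanifold, the intrinsic rate is known for local polynomials \cite{BL}, Gaussian processes \cite{YD,TWCD} and Laplacian eigenmaps \cite{GBT,RR,Rosa}, in various ranges of $\beta$. For neural networks on smooth manifolds, \cite{CJLZ} gives a bound in which $D$ enters through an additive term $D/n$.

Under assumptions of covering or doubling type, nearest neighbours attain the intrinsic rate for $\beta\le1$, with no reference to $D$ \cite{KP,Kpo}. Higher smoothness on sets of small Minkowski dimension goes back to Kolmogorov and Tikhomirov \cite{KT}. It has been treated for neural networks \cite{NI}, support vector machines \cite{HS} and Gaussian processes \cite{TWCD}. These bounds depend on $D$: the one in \cite{TWCD}, for instance, carries a power of $\ln n$ that grows linearly with $D$. Upper bounds with prefactors polynomial in $D$ are the subject of \cite{JSLH}.

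We know of no matching lower bound in $D$ for $\beta>1$. The closest result concerns linear functions: the convex hull of a subset of Hilbert space of covering dimension $d$ has entropy at most of order $\delta^{-2d/(2+d)}$ at scale $\delta$ \cite{BP,Carl}. This corresponds to the value $1+d/2$ in our threshold.

\medskip
\noindent\textbf{Our contributions:}
Our main result, Theorem \ref{thm:minimax}, gives the minimax rate for all $n$, $D$, $\alpha$, $\beta$ and $d$. When $D\ge n$ it is
\[
n^{-s/(2s+d)},\qquad s=\min(\beta,\ 2\alpha,\ \alpha+d/2).
\]
In high dimension, the regularity that the manifold needs for the intrinsic rate is therefore exactly $\max(\beta/2,\beta-d/2)$. With no manifold at all and $d\ge2$, two derivatives of the regression function can still be fully used, and a third brings nothing. When $n$ exceeds a power of $D$, the rate on general sets is $(D^a/n)^{\beta/(2\beta+d)}$ with an explicit $a$. For $\beta=3$ and $d\ge4$ we find $a=1/3$, whereas counting the coefficients of local quadratic polynomials would give $a=2$.

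We then return to the priors of \cite{RR}. For a graph with Gaussian weights we prove a deterministic approximation inequality for the first Laplacian eigenvectors, valid on every finite set of points. It yields adaptive posterior contraction with the intrinsic exponent for all $\beta>0$ and $D=n^{o(1)}$, at labelled and unlabelled points, under a covering assumption alone. A second series prior attains the minimax rate under this assumption for every $D$, up to a logarithm.

\medskip
\noindent\textbf{Outline:}
Section \ref{sec:model} sets up the model. Section \ref{sec:results} states the minimax rate, the priors, their contraction rates and the underlying approximation results. Section \ref{sec:proofs} contains the main proofs. The posterior contraction arguments are in the appendix.

\section{Model and notations}\label{sec:model}

Let $N\ge n\ge2$. We observe $x_1,\dots,x_N$, independent with law $\mu_0$ on $\R^D$, and labels that are independent given the covariates, with
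\[
y_i\sim\mathcal N(f_0(x_i),\sigma^2),\qquad i=1,\dots,n .
\]
The noise level $\sigma>0$ is fixed and known. The quantities $D$, $N$, $\mu_0$ and $f_0$ may all vary with $n$.

Write $|\cdot|$ for the Euclidean norm. A multilinear map $A$ is given its operator norm, the supremum of $|A(v_1,\dots,v_j)|$ over unit vectors. For $\gamma>0$, $m=\lceil\gamma\rceil-1$ and a map $g$ with derivatives $\nabla^jg$, let
\[
\norm g_\gamma=\max\Big\{\max_{0\le j\le m}\sup_x\norm{\nabla^jg(x)},\ \sup_{x\ne x'}\frac{\norm{\nabla^mg(x)-\nabla^mg(x')}}{|x-x'|^{\gamma-m}}\Big\}.
\]
We assume that
\[
f_0\in\HH^\beta=\{f:\R^D\to\R:\ \norm f_\beta\le1\},\qquad\text{and we set}\quad k=\lceil\beta\rceil-1 .
\]
This norm is unchanged by rotations and by the addition of unused coordinates, so that different values of $D$ can be compared. Bounding each partial derivative and its H\"older quotient separately would define a larger class, to which our lower bounds also apply.

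Fix $L>0$. We consider two alternative assumptions on a set $X\subset\R^D$, which will be the support of $\mu_0$.
\begin{itemize}
\item[(C)] \emph{Covering dimension $d>0$.} For every integer $K\ge1$, $X$ is covered by $K$ balls of radius $LK^{-1/d}$. Under this assumption we set $\alpha=1$.
\item[(M$_\alpha$)] \emph{Regularity $\alpha\ge1$ and integer dimension $d$.} $X\subset\Phi([0,1]^d)$ for some $\Phi:[0,1]^d\to\R^D$ with $\norm\Phi_\alpha\le L$.
\end{itemize}
The map $\Phi$ need not be injective. Every compact $C^\alpha$ submanifold satisfies (M$_\alpha$) for some $L$, as one sees by cutting off finitely many charts and placing them in disjoint subcubes. Assumption (M$_\alpha$) implies (C), with another $L$. Nothing else is assumed about $\mu_0$.

\medskip
\noindent\textbf{Notations:}
$\mu_m$ is the empirical measure of $x_1,\dots,x_m$, and $\norm\cdot_m$ is the norm of $L^2(\mu_m)$. The data are denoted by $\mathbb X^n$, and $\bar f=\max(-1,\min(1,f))$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha,\beta,d,L,\sigma$. \emph{They never depend on $D$.} When an object is built from an empirical measure, ties are broken by a fixed rule depending on that measure only.

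\section{Main results}\label{sec:results}

\subsection{The minimax rate}

Let $\rho(t)=\min(1,t^{-1/d})$. For real $J\ge1$ and $q\in[1,D]$, define the scales
\[
r_0=\rho(J),\qquad r_l=\rho\Big(\frac{J}{qD^{l-1}}\Big)\quad(l\ge1),
\]
which are nondecreasing in $l$, and put
\begin{equation}\label{eq:w}
w(J)=\max_{0\le j\le k}\ \max_{1\le q\le D}\ q^{-1/2}\,(r_0r_1\cdots r_{j-1})^\alpha\,r_j^{\beta-j},
\end{equation}
an empty product being $1$. The function $w$ is continuous and decreasing in $J$ and nondecreasing in $D$, with $w(1)=1$ and $w(J)\ge J^{-\beta/d}$. Doubling $J$, $q$ or $D$ changes each term of \eqref{eq:w} by a bounded factor. Let $J_n\in[1,n]$ be the solution of $J=n\,w(J)^2$, and set
\[
\eps_n=w(J_n)=\sqrt{J_n/n}.
\]
Call $d$ \emph{critical} if $d/2$ is one of the numbers $l\alpha$, $1\le l<k$, or $(j-1)\alpha+\beta-j$, $1\le j\le k$. Let $\Lambda_J=\ln(2\min(D,J))$ if $d$ is critical, and $\Lambda_J=1$ otherwise.

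\begin{theorem}\label{thm:minimax}
Let $\beta>0$, $D\ge d$ and $N\ge n\ge2$. Let $\mathcal Q$ be the set of laws whose support satisfies \textup{(C)}, or the set of laws whose support satisfies \textup{(M$_\alpha$)}. Let $\norm\cdot$ be any of $\norm\cdot_n$, $\norm\cdot_N$ and $\norm\cdot_{L^2(\mu_0)}$. Then
\[
c\,\eps_n^2\ \le\ \inf_{\hat f}\ \sup_{\mu_0\in\mathcal Q,\ f_0\in\HH^\beta}\E\norm{\hat f-f_0}^2\ \le\ C\,\Lambda_n^2\,\eps_n^2 .
\]
The lower bound holds even if $\mu_0$ is known. Under \textup{(M$_\alpha$)} and for the loss $L^2(\mu_0)$, the lower bound $c\,\eps_n^2/\ln n$ holds for a known $\mu_0$ with a density bounded above and below on a $C^\alpha$ graph over a $d$-dimensional cube.
\end{theorem}

The proof is in Sections \ref{sec:upper} and \ref{sec:lower}. Since knowing $\mu_0$ does not improve the rate, neither does any amount of unlabelled data. The formula simplifies in its two extreme regimes.

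\begin{corollary}\label{cor:rates}
Let $s=\min(\beta,2\alpha,\alpha+d/2)$.
\begin{enumerate}
\item For all $D$ we have $n^{-\beta/(2\beta+d)}\le\eps_n\le n^{-s/(2s+d)}$, with equality on the right if $D\ge n$. Thus $\eps_n$ is the intrinsic rate for all $D$ if and only if $\beta\le\min(2\alpha,\alpha+d/2)$.
\item If $\alpha=1$, then
\[
\eps_n\le\Big(\frac{D^a}{n}\Big)^{\frac\beta{2\beta+d}},\qquad
a=\frac1\beta\Big[\sum_{l\ge2}(\beta-l)_++\Big(\beta-1-\frac d2\Big)_+\Big],
\]
with equality if $n\ge D^{k(2\beta+d)/d}$.
\item If $\alpha=1$ and $\beta>\min(2,1+d/2)$, then $\eps_n=n^{-\beta/(2\beta+d)+o(1)}$ if and only if $D=n^{o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $J\le D$, then $r_l=1$ for $l\ge2$, and the maximum over $q$ is reached at $q=1$ or $q=J$. The terms $j=0$, $j=1$ and $j\ge2$ of \eqref{eq:w} are then powers of $J^{-1/d}$, with exponents $\beta$, $\alpha+\min(\beta-1,d/2)$ and $\alpha+\min(\alpha,d/2)$. The second is present if $\beta>1$ and the third if $\beta>2$. In all cases $w(J)=J^{-s/d}$. Together with monotonicity in $D$, this gives the first claim.

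If $\alpha=1$, the term $j=k$ is the largest, because $r_l$ is nondecreasing. Replacing $\rho(t)$ by $t^{-1/d}$ bounds it by
\[
J^{-\beta/d}\,q^{(\beta-1)_+/d-1/2}\,D^{\sum_{l\ge2}(\beta-l)_+/d}.
\]
Hence $w(J)\le(D^a/J)^{\beta/d}$, with equality if $J\ge D^k$. As $J_n\ge n^{d/(2\beta+d)}$, the second claim follows. The third follows from the second and monotonicity in $D$, since $a>0$ exactly when $\beta>\min(2,1+d/2)$.
\end{proof}

\begin{remark}
The two obstructions in $s$ are easy to picture. A flat cube remains of class $C^\alpha$ after adding $J$ bumps of height $J^{-\alpha/d}$, and when $D\gtrsim J$ they can point in orthogonal directions. At their tops, a linear form of norm one can take the values $\pm J^{-\alpha/d-1/2}$ with arbitrary signs, and a quadratic form of norm one can take the values $\pm J^{-2\alpha/d}$. The upper bound says that there is no further obstruction when $D\ge n$. For smaller $D$, forms of all degrees $j\le k$ compete, which produces \eqref{eq:w}.
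\end{remark}

\subsection{Priors}

Let $V=\{x_1,\dots,x_N\}$. As in \cite{RR}, the priors are random series in bases computed from the covariates. Given a finite family of spaces $E$ of functions on $V$, each with a basis $(\varphi_j)$, we draw $E$ with probability proportional to $N^{-\dim E}$ and set
\begin{equation}\label{eq:prior}
f=\sum_{j\le\dim E}Z_j\varphi_j,\qquad Z_j\ \text{independent }\mathcal N(0,1).
\end{equation}

\noindent\textbf{Prior 1} (Laplacian eigenmaps). For $h>0$, use the weights $K_h(x,x')=e^{-|x-x'|^2/2h^2}$ of \cite{BN}, the degrees $\deg(x)=\sum_{i\le N}K_h(x,x_i)$, and the normalized graph Laplacian
\[
(\mathcal L_hg)(x)=\frac1{\deg(x)}\sum_{i\le N}K_h(x,x_i)\,\big(g(x)-g(x_i)\big).
\]
It is self-adjoint in $L^2(\nu_h)$, where $\nu_h$ is the probability proportional to $\deg\cdot\,\mu_N$. Let $\Sigma_{J,h}$ be the span of the first $J$ orthonormal eigenvectors, ordered by increasing eigenvalue (all of them if $J>\#V$). The family consists of the $\Sigma_{J,h}$ with $1\le J\le N$ and $h\in\{2^{-i}:0\le i\le N\}$.

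\medskip
\noindent\textbf{Prior 2} (multiscale principal components). The family consists of the spaces $E_{J,k'}$ of Theorem \ref{thm:width} below, built from $\mu_N$, with $1\le J\le N$ and $0\le k'\le N$. The bases are orthonormal in $L^2(\mu_N)$. Each space is obtained from a hierarchical clustering of $V$ and the leading eigenvectors of one explicit kernel matrix, given in \eqref{eq:Q}.

\medskip
Neither prior depends on $\beta$, $d$ or $L$.

\subsection{Posterior contraction rates}

We say that the posterior \emph{contracts at rate $\delta_n$} if, for every $M_n\to\infty$,
\[
\E\,\Pi\big[\max(\norm{\bar f-f_0}_n,\norm{\bar f-f_0}_N)>M_n\delta_n\ \big|\ \mathbb X^n\big]\to0 .
\]

\begin{theorem}\label{thm:bayes}
Let $\beta>0$ and $f_0\in\HH^\beta$, and let the support of $\mu_0$ satisfy \textup{(C)}.
\begin{enumerate}
\item Under Prior 1, the posterior contracts at rate $(Q/n)^{\beta/(2\beta+d)}$, where
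\[
Q=(\ln N)^{1+d/2}\,\min\Big\{(1+\ln N)^D,\ \exp\big(C\sqrt{\ln N\,\ln 2D}\,\big)\Big\}.
\]
\item Under Prior 2, the posterior contracts at rate $\eps_n\ln N$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:bayes}. Suppose that $N$ is at most a power of $n$. For fixed $D$, Prior 1 is then minimax up to logarithms, and the support may have boundaries, crossings or fractal parts. More generally $Q=n^{o(1)}$ whenever $D=n^{o(1)}$. By Corollary \ref{cor:rates}, under (C) and for $\beta>\min(2,1+d/2)$, the graph Laplacian prior thus attains the intrinsic exponent whenever some procedure does. Prior 2 is minimax under (C), up to a logarithm, for all $D$.

\begin{remark}
Three points are left open. We do not know whether the factor $\Lambda_n$ is needed for critical $d$. For $\alpha>1$, the estimator of Theorem \ref{thm:minimax} involves a minimization over subspaces, for which we give no efficient algorithm. Finally, we do not claim that Prior 1 is optimal when $D$ is a power of $n$.
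\end{remark}

\subsection{Approximation results}

All the upper bounds come from two deterministic statements.

\begin{theorem}\label{thm:width}
Let $\mu$ be a probability whose support $V$ is finite and satisfies \textup{(C)} or \textup{(M$_\alpha$)}. For every integer $J\ge1$ there is a subspace $E\subset L^2(\mu)$ with
\[
\dim E\le CJ,\qquad \sup_{f\in\HH^\beta}\dist_{L^2(\mu)}(f,E)\le C\Lambda_J\,w(J).
\]
Under \textup{(C)}, the same holds with $\ln(2J)$ in place of $\Lambda_J$ for an explicit space $E_{J,k}$, which contains the constants and depends only on $\mu$, $J$ and $k$.
\end{theorem}

\begin{theorem}\label{thm:jackson}
Let $x_1,\dots,x_N$ be any points of $\R^D$ that can be covered by $K$ balls of radius $r$. Let $0<h\le1$, let $m\ge1$ be an integer, and let $J\ge K\binom{D+m-1}{D}$. Then for every $f\in\HH^\beta$,
\[
\min_{g\in\Sigma_{J,h}}\ \max_{x\in V}|f(x)-g(x)|\le C_\beta\,\big(h\sqrt{\ln N}\big)^\beta+2N^{(k+3)/2}\,(r/h)^m ,
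\]
where $C_\beta$ depends only on $\beta$.
\end{theorem}

Like the arguments of \cite{GBT,RR}, the proof of Theorem \ref{thm:jackson} does not use convergence of the graph eigenvectors. It does not use consistency of $\mathcal L_hf$ either, which is why the design can be arbitrary.

\section{Main proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:width}}\label{sec:width}

The proof has two ideas. A derivative of order $l$ has about $D^l$ components, so we record it on a partition with $D^l$ times fewer cells. The gradient then enters $f$ only through one scalar product at each point, and a trace bound turns this into the gain $q^{-1/2}$ in \eqref{eq:w}.

\begin{lemma}\label{lem:patch}
There are a map $u:V\to\R^{\lceil d\rceil}$, partitions $\PP_t$ of $V$ into at most $t$ cells, which become finer as $t\ge1$ increases, and maps $c_t:V\to\R^D$, with the following properties.
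\begin{enumerate}
\item[(a)] $|x-c_t(x)|\le C_0t^{-\alpha/d}$ for all $x\in V$, with $C_0\lesssim1$.
\item[(b)] On each cell of $\PP_t$, $c_t$ is a polynomial in $u$ of degree less than $\alpha$.
\item[(c)] Let $g$ map $\R^D$ to a finite dimensional normed space, with $\norm g_\gamma\le1$ and $0<\gamma\le\beta$. On each cell of $\PP_t$, $g\circ c_t$ is within $Ct^{-\gamma/d}$ of a polynomial in $u$ of degree at most $k$.
\end{enumerate}
Under \textup{(C)} one can take $u=0$, and the construction depends only on $V$.
\end{lemma}

\begin{proof}
Under (M$_\alpha$), choose $u(x)\in\Phi^{-1}(x)$. Let $\PP_t$ be induced by the dyadic cubes of side $2^{-\lfloor(\log_2t)/d\rfloor}$. On each cube set $c_t=P\circ u$, where $P$ is the Taylor polynomial of $\Phi$ of degree $\lceil\alpha\rceil-1$ at the centre. This gives (a) and (b). The derivatives of $P$ of all orders are $\lesssim1$ on the cube, so $\norm{g\circ P}_\gamma\lesssim1$ there by the chain rule. The Taylor polynomial of $g\circ P$ gives (c).

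Under (C), order $V$ by repeatedly choosing a point farthest from those already chosen \cite{Gon}. If the first $K$ points have covering radius $\delta>0$, then the first $K+1$ are at mutual distances at least $\delta$. Two of them share a ball of the cover in (C), so $\delta\le2LK^{-1/d}$. Let $\pi_i$ send a point to its nearest neighbour among the first $2^i$ points; it is the identity for large $i$. With $i=\lfloor\log_2t\rfloor$, put $c_t=\pi_i\circ\pi_{i+1}\circ\cdots$, and let $\PP_t$ consist of the level sets of $c_t$. The partitions are nested, and (a) follows by summing a geometric series. Properties (b) and (c) hold because $c_t$ is constant on cells.
\end{proof}

If $\beta\le1$, take for $E$ the functions that are constant on the cells of $\PP_J$. By (a) and (c), the error is $\lesssim J^{-\beta/d}$. From now on $k\ge1$. For $K\ge1$, write $t_l=K/D^l$ and $\rho_l=\rho(t_l)$, and let
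\[
W_j(K)=(\rho_0\cdots\rho_{j-2})^\alpha\,\rho_{j-1}^{\beta-j},\qquad W(K)=\max_{1\le j\le k}W_j(K).
\]
For $K=J/q$ we have $\rho_l=r_{l+1}$, so
\begin{equation}\label{eq:wW}
J^{-\alpha/d}q^{-1/2}\,W(J/q)\le w(J)\qquad\text{for }1\le q\le\min(D,J).
\end{equation}

\begin{lemma}\label{lem:grad}
Let $K\ge1$, let $m$ be the largest $l\le k-1$ with $D^l\le K$, and let $f\in\HH^\beta$. There are maps $A_0,\dots,A_m$ on $V$, with $A_l(x)$ a symmetric $l$-linear map from $(\R^D)^l$ to $\R^D$, such that $A_l$ is a polynomial in $u$ of degree at most $k(1+\lceil\alpha\rceil)$ on each cell of $\PP_{t_l}$, and
\[
\Big|\nabla f(z)-\sum_{l=0}^m\frac1{l!}A_l(x)(z,\dots,z)\Big|\lesssim W(K)\qquad\text{whenever }x\in V,\ |z-x|\le C_0K^{-\alpha/d}.
\]
\end{lemma}

\begin{proof}
Set $R_l(x;z)=\nabla f(z)-\sum_{i=l}^mA_i(x)(z,\dots,z)/i!$, and choose $A_m,\dots,A_0$ in this order. Suppose that, for $i>l$, $A_i$ has been chosen with degree at most $k+(m-i)\lceil\alpha\rceil$. With $c=c_{t_l}(x)$,
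\[
\nabla_z^lR_{l+1}(x;c)=\nabla^{l+1}f(c)-\sum_{i>l}\frac1{(i-l)!}A_i(x)(\underbrace{c,\dots,c}_{i-l},\cdot,\dots,\cdot).
\]
By nestedness and (b), the sum is a polynomial in $u$ of degree at most $k+(m-l)\lceil\alpha\rceil$ on each cell of $\PP_{t_l}$. Apply (c) to $g=\nabla^{l+1}f$ with $\gamma=\beta-l-1$. Define $A_l$ as the right hand side above, with $\nabla^{l+1}f(c)$ replaced by its polynomial approximation. Since $\nabla^l_zR_l=\nabla^l_zR_{l+1}-A_l$, we get
\[
\norm{\nabla_z^lR_l(x;c_{t_l}(x))}\lesssim\rho_l^{\beta-l-1}.
\]

Let $e_l$ be the supremum of $\norm{\nabla_z^lR_l(x;z)}$ over $x\in V$ and $|z-x|\le C_0\rho_l^\alpha$. These balls contain $c_{t_l}(x)$ and grow with $l$. For $l<m$ we have $\nabla_z^{l+1}R_l=\nabla_z^{l+1}R_{l+1}$, so the mean value inequality gives
\[
e_l\lesssim\rho_l^{\beta-l-1}+\rho_l^\alpha\,e_{l+1}.
\]
At the top level, $\nabla_z^mR_m=\nabla^{m+1}f-A_m$. If $m=k-1$, the H\"older continuity of $\nabla^kf$ and $\alpha\ge1$ give $e_m\lesssim\rho_m^{\beta-k}$. If $m<k-1$, then $\nabla^{m+1}f$ is $1$-Lipschitz and $\rho_{m+1}=1$, so $e_m\lesssim\rho_m^{\beta-m-1}+\rho_m^\alpha\rho_{m+1}^{\beta-m-2}$. In both cases the recursion yields $e_0\lesssim\sum_{j\le k}W_j(K)$.
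\end{proof}

\emph{Decomposition of $f$.} Let $z_\tau(x)=c_J(x)+\tau(x-c_J(x))$. For $G:V\to\R^D$, put $TG(x)=\ip{G(x),x-c_J(x)}$. Then, on $V$,
\[
f=f\circ c_J+TF,\qquad F(x)=\int_0^1\nabla f(z_\tau(x))\,d\tau .
\]
For $1\le K\le J$, let $U_K$ be the span of the functions
\[
x\mapsto\mathbf 1_S(x)\,P(u(x))\int_0^1P'(z_\tau(x))\,d\tau,
\]
where $0\le l\le m$, $S\in\PP_{t_l}$, $P$ is a monomial of degree at most $k(1+\lceil\alpha\rceil)$, and $P'$ is a monomial of degree $l$ on $\R^D$. We have $\dim U_K\lesssim\sum_lt_lD^l\lesssim K$. As $K\le J$, Lemma \ref{lem:grad} applies at every $z_\tau(x)$. Integrating in $\tau$ shows that $F$ is uniformly within $CW(K)$ of an element of $U_K\otimes\R^D$.

Let $I=\lfloor\log_2\min(D,J)\rfloor$ and $K_i=2^{-i}J$ for $0\le i\le I$. Call $G_i$ the approximation of $F$ obtained with $K=K_i$. Put $H_i=G_i-G_{i+1}$ and $Y_i=U_{K_i}+U_{K_{i+1}}$ for $i<I$, and put $H_I=G_I$ and $Y_I=U_{K_I}$. Then $H_i\in Y_i\otimes\R^D$, $\dim Y_i\lesssim K_i$, and
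\begin{equation}\label{eq:dec}
f=f\circ c_J+T(F-G_0)+\sum_{i=0}^ITH_i .
\end{equation}
Write $b_i=J^{-\alpha/d}2^{-i/2}W(K_i)$, so that $b_i\le w(J)$ by \eqref{eq:wW}.

\medskip
\emph{Construction of $E$.} First, $E$ contains the functions that are polynomials in $u$ of degree at most $k$ on each cell of $\PP_J$. By (c), they approximate $f\circ c_J$ within $CJ^{-\beta/d}$. The second term of \eqref{eq:dec} is uniformly $\lesssim b_0$, and we discard it.

For $i<I$ we have $\sup_V|H_i|\lesssim W(K_i)$. If $J<D$, this also holds for $i=I$, because then $K_I<2$ and $W(K_I)\asymp1$; in this case let $\mathcal I=\{0,\dots,I\}$. If $J\ge D$, then $T(Y_I\otimes\R^D)$ has dimension $\lesssim K_ID\le2J$. In this case we add it to $E$ and let $\mathcal I=\{0,\dots,I-1\}$.

It remains to approximate $g=\sum_{i\in\mathcal I}TH_i$. Let $T_i:Y_i\otimes\R^D\to L^2(\mu)$ be the restriction of $T$, the domain having the norm of $L^2(\mu;\R^D)$. If $(\psi_\ell)$ is an orthonormal basis of $Y_i$, then $T_iT_i^*$ has kernel
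\[
\Big(\sum_\ell\psi_\ell(x)\psi_\ell(x')\Big)\ip{x-c_J(x),\,x'-c_J(x')} .
\]
By (a), $\tr T_iT_i^*\lesssim K_iJ^{-2\alpha/d}$, with no factor $D$. For weights $a_i>0$, let
\begin{equation}\label{eq:Q}
\Gamma=\sum_{i\in\mathcal I}\frac{a_i}{K_i}\,T_iT_i^*,
\end{equation}
and add to $E$ the $J$ leading eigenvectors of $\Gamma$. Now $E$ is complete, does not depend on $f$, and has dimension $\lesssim J$.

We have $\Gamma=\mathbf T\mathbf T^*$, where $\mathbf T(H'_i)_i=\sum_i(a_i/K_i)^{1/2}T_iH'_i$ acts on the direct sum of the domains. The function $g$ is the image under $\mathbf T$ of a vector of squared norm $\lesssim\sum_iK_iW(K_i)^2/a_i$. The $(J+1)$-th eigenvalue of $\Gamma$ is at most $\tr\Gamma/J$. Therefore
\[
\dist(g,E)^2\lesssim\frac{J^{-2\alpha/d}}J\Big(\sum_ia_i\Big)\sum_i\frac{K_iW(K_i)^2}{a_i}=\Big(\sum_ia_i\Big)\sum_i\frac{b_i^2}{a_i}.
\]

\emph{Choice of the weights.} With $a_i=1$ we get $\dist(g,E)\lesssim(I+1)w(J)$. This settles the critical case. Under (C), the resulting space depends only on $\mu$, $J$ and $k$, and it is the space $E_{J,k}$.

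With $a_i=b_i$ we get $\dist(g,E)\lesssim\sum_ib_i$. For each $j$, the function $i\mapsto\log_2(2^{-i/2}W_j(2^{-i}J))$ is concave and piecewise linear on $[0,I]$. Its slopes are among
\[
\frac{l\alpha}d-\frac12\quad(1\le l<j),\qquad\frac{(j-1)\alpha+\beta-j}d-\frac12 .
\]
If $d$ is not critical, none of them vanishes. The terms then decay geometrically on both sides of the largest one, and $\sum_ib_i\lesssim w(J)$. \qed

\subsection{Proof of the upper bound in Theorem \ref{thm:minimax}}\label{sec:upper}

Let $J=\lceil J_n\rceil\le n$. Given $m$ covariates, choose a subspace $E\subset L^2(\mu_m)$ of dimension at most $CJ$ that minimizes $\sup_{f\in\HH^\beta}\dist(f,E)$, with $C$ as in Theorem \ref{thm:width}. This choice uses only $\mu_m$, and the minimum is $\lesssim\Lambda_n\eps_n$. Let $H=H(x_1,\dots,x_m)$ be the matrix of the orthogonal projection of $\R^m$ onto $\{(g(x_i))_{i\le m}:g\in E\}$. It is equivariant under permutations of the covariates. If all $m$ points have labels, forming a vector $y$, then
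\begin{equation}\label{eq:insample}
\E\norm{Hy-f_0}_m^2\lesssim\Lambda_n^2\eps_n^2+J/m .
\end{equation}
Taking $m=n$ gives the bound for $\norm\cdot_n$.

To predict at a new point we give it the label zero, a device from online learning (see \cite{FW,MVZ}). Let $\hat f(x)$ be the last coordinate of $H(x_1,\dots,x_n,x)\,(y_1,\dots,y_n,0)^\top$. If $(x_{n+1},y_{n+1})$ is a further independent labelled pair, then $\hat f(x_{n+1})=(Hy)_{n+1}-H_{n+1,n+1}\,y_{n+1}$. By exchangeability and $0\le H_{ii}\le1$,
\[
\E\norm{\hat f-f_0}^2_{L^2(\mu_0)}\le2\,\E\norm{Hy-f_0}_{n+1}^2+\frac{2(1+\sigma^2)}{n+1}\,\E\tr H\lesssim\Lambda_n^2\eps_n^2,
\]
where we used \eqref{eq:insample} with $m=n+1$. For $\norm\cdot_N$, use the first estimator at the labelled points and $\hat f$ at the others. Averaging the fitted values over coinciding covariates can only decrease the loss. \qed

\subsection{Proof of the lower bounds in Theorem \ref{thm:minimax}}\label{sec:lower}

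We use Fano's lemma in the following form \cite[Section 2.7]{Tsy}. If $P\ge16$ functions are at mutual distances at least $2\delta$, and the Kullback--Leibler divergences between the corresponding laws are at most $\frac14\ln P$, then the maximal quadratic risk of any estimator is at least $\delta^2/2$.

For bounded $n$, two constant functions suffice, so let $n$ be large. Let $J\asymp J_n$ be a power of two. We shall build $J$ points on which $\HH^\beta$ realizes exponentially many sign patterns, with amplitude of order $w(J)$.

\medskip
\emph{Step 1: parameters.} Let $p=\lceil d\rceil\le D$, and let $(j,q)$ attain the maximum in \eqref{eq:w}. If $D<2(p+k)$, then $w(J)\lesssim J^{-\beta/d}$, and we use $(j,q)=(0,1)$ instead. If $j\ge1$, let $D'\asymp D$ be the largest power of two with $p+kD'\le D$. At the cost of a constant factor, we replace $D$ by $D'$ in the definition of the $r_l$, and assume that $q$ is a power of two with $q\le\min(D',J)$. (A value $q>J$ is never better than $q=J$.) Then $r_l=2^{-s_l/d}$ for integers $s_0\ge\dots\ge s_j\ge0$ with
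\[
2^{s_0}=J,\qquad2^{s_0-s_1}=q,\qquad2^{s_l-s_{l+1}}\le D',
\]
the last two relations being void if $j=0$. Moreover
\[
A:=q^{-1/2}(r_0\cdots r_{j-1})^\alpha r_j^{\beta-j}\asymp w(J)\asymp\eps_n .
\]

The points are indexed by the words $\omega\in\{0,1\}^{s_0}$. We split a word as $\omega=(\tau,i_{j-1},\dots,i_1,i_0)$, where $\tau$ consists of the first $s_j$ bits and $i_l$ of the bits $s_{l+1}+1,\dots,s_l$. We regard $i_l$ as an element of $\{1,\dots,2^{s_l-s_{l+1}}\}$ and write $\mathbf i=(i_1,\dots,i_{j-1})$.

\medskip
\emph{Step 2: multilinear forms.} Suppose $j\ge1$. For each $\mathbf i$, let $(\zeta_{\mathbf i,i_0})_{i_0\le q}$ be an orthonormal family in $\R^{D'}$. For signs $\eta=(\eta_{\mathbf i,i_0})$, define a $j$-linear form on $\R^{D'}$ by
\[
B_\eta(\xi_0,\dots,\xi_{j-1})=\sum_{\mathbf i}\ip{\xi_0,\theta_{\mathbf i}}\prod_{l=1}^{j-1}\ip{\xi_l,e_{i_l}},\qquad\theta_{\mathbf i}=q^{-1/2}\sum_{i_0}\eta_{\mathbf i,i_0}\zeta_{\mathbf i,i_0},
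\]
where $(e_i)$ is the canonical basis. Then
\begin{equation}\label{eq:interp}
B_\eta(\zeta_{\mathbf i,i_0},e_{i_1},\dots,e_{i_{j-1}})=q^{-1/2}\eta_{\mathbf i,i_0}.
\end{equation}
We claim that the families can be chosen so that $\norm{B_\eta}\le C$ for at least half of the $\eta$, which we call \emph{good}. (Tensors of bounded norm are used in a related way in \cite{BLN} to interpolate random data.)

Draw the families independently and uniformly at random. For fixed $\eta$, the $\theta_{\mathbf i}$ are independent and uniform on the unit sphere, so $\E e^{\lambda\ip{\xi_0,\theta_{\mathbf i}}}\le e^{\lambda^2/2D'}$ for a unit vector $\xi_0$. For unit vectors $\xi_l$ we have $\sum_{\mathbf i}\prod_l\ip{\xi_l,e_{i_l}}^2\le1$, and hence
\[
\mathbb P\big(|B_\eta(\xi_0,\dots,\xi_{j-1})|>t\big)\le2e^{-D't^2/2}.
\]
The sphere has a $\frac1{2j}$-net with at most $(1+4j)^{D'}$ points, and $\norm{B_\eta}$ is at most twice the maximum of $|B_\eta|$ over $j$-tuples from this net. Thus
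\[
\mathbb P(\norm{B_\eta}>2t)\le2(1+4j)^{jD'}e^{-D't^2/2}\le1/2
\]
for a $t$ depending only on $j$. Averaging over $\eta$ proves the claim. If $j=0$, we let $B_\eta=\eta\in\{\pm1\}$, and both signs are good.

\medskip
\emph{Step 3: the design.} In $\R^p$, with coordinates indexed modulo $p$, set
\[
u(\omega)=\sum_{t=1}^{s_0}v_t\,\omega_t\,e_{t\bmod p},\qquad v_t=2^{-t/d}\,4^{-\#\{l\le j\,:\,s_l<t\}} .
\]
Words with the same first $t$ bits give points at distance $\lesssim2^{-t/d}$. Words that differ within their first $s_l$ bits give points at distance $\gtrsim r_l$. To see the latter, let $t$ be the first differing bit, and let $t'$ be the last index $\le s_l$ congruent to $t$ modulo $p$. Since $v_{t+p}\le v_t/2$ for all $t$, the bits up to $t'$ create a gap of at least $v_{t'}$ in that coordinate. Since $v_{t'+p}\le v_{t'}/8$, the later bits change it by at most $v_{t'}/4$. Finally, $v_{t'}\ge4^{-k-1}r_l$.

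By mollifying indicator functions we obtain, for each $l\le j$ and each word $\pi$ of length $s_l$, a smooth function $\chi_{l,\pi}:\R^p\to[0,1]$ with the following properties. It equals $1$ within distance $cr_l$ of every $u(\omega)$ such that $\omega$ begins with $\pi$. It satisfies $\norm{\nabla^i\chi_{l,\pi}}\lesssim r_l^{-i}$ for $i\le\lceil\alpha\vee\beta\rceil$. For fixed $l$, the supports are disjoint.

For $l<j$, a word $\pi$ of length $s_l$ determines a unit vector $\zeta_l(\pi)\in\R^{D'}$, namely $e_{i_l}$ if $l\ge1$ and $\zeta_{\mathbf i,i_0}$ if $l=0$. Define
\[
\Xi_l(u)=r_l^\alpha\sum_\pi\chi_{l,\pi}(u)\,\zeta_l(\pi),\qquad\Phi(u)=\big(u,\Xi_0(u),\dots,\Xi_{j-1}(u),0\big)\in\R^D .
\]
We use the following fact twice. If $r\le1$ and $\norm{\nabla^ig}\lesssim r^{\gamma-i}$ for $0\le i\le\lceil\gamma\rceil$, then $\norm g_\gamma\lesssim1$; this is seen by treating $|x-x'|\le r$ and $|x-x'|>r$ separately. It shows that $\norm\Phi_\alpha\lesssim1$ on a cube of side $\asymp1$ containing the unit balls around all the $u(\omega)$.

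Let $\mu_0$ be uniform on the $J$ points $x(\omega)=\Phi(u(\omega))$. If $d$ is an integer, they satisfy (M$_\alpha$) with some constant in place of $L$. For any $d$ they satisfy (C) in the same sense: since $\Phi$ is Lipschitz, grouping the words by their first $\lfloor\log_2K\rfloor$ bits gives at most $K$ sets of diameter $\lesssim K^{-1/d}$. A dilation of $\R^D$ by a constant gives the prescribed $L$. It changes H\"older norms by a constant factor only, so we omit it.

\medskip
\emph{Step 4: the functions.} Let $\psi$ be smooth, equal to $1$ on $[0,k]$ and to $0$ on $[k+1,\infty)$. Let $\eta=(\eta_\omega)$ be a sign pattern whose restriction $\eta(\tau)$ to the words beginning with $\tau$ is good for every $\tau$. Writing $\xi=(\xi_0,\dots,\xi_{j-1})$ and ignoring the unused coordinates, set
\[
f_\eta(u,\xi)=r_j^{\beta-j}\,\psi\big(|\xi|^2/r_j^2\big)\sum_\tau\chi_{j,\tau}(u)\,B_{\eta(\tau)}(\xi_0,\dots,\xi_{j-1}).
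\]
On its support $|\xi|\lesssim r_j$. The Leibniz rule gives $\norm{\nabla^if_\eta}\lesssim r_j^{\beta-i}$ for $i\le k+1$, so $\norm{f_\eta}_\beta\lesssim1$. On the graph of $\Phi$ we have $|\xi|^2\le kr_j^2$. By \eqref{eq:interp},
\begin{equation}\label{eq:values}
f_\eta(\Phi(u))=A\,\eta_\omega\qquad\text{whenever }|u-u(\omega)|\le cr_0 .
\end{equation}

Each restriction $\eta(\tau)$ has $M=2^{s_0-s_j}$ entries. If $M\ge2$, there are at least $2^{M-1}\ge2^{M/2}$ good choices. If $M=1$, both signs are good, because $B_{-\eta}=-B_\eta$. So there are at least $2^{J/2}$ admissible patterns. A Hamming ball of radius $J/20$ has at most $2^{0.3J}$ elements. We can therefore select at least $2^{J/5}$ admissible patterns that differ pairwise in more than $J/20$ entries.

For a small constant $\lambda$, the selected functions $\lambda f_\eta$ belong to $\HH^\beta$ and are at mutual distances $\gtrsim\lambda A$ in $L^2(\mu_0)$. Given the covariates, their divergences are at most $2n\lambda^2A^2/\sigma^2\lesssim\lambda^2J$. By Corollary \ref{cor:rates}, $n^c\lesssim J\lesssim n^{1-c}$. By Chernoff's bound, with probability at least $1/2$ both $\mu_n$ and $\mu_N$ give mass at least $1/(2J)$ to each $x(\omega)$. On this event the separation holds in all three norms. Fano's lemma, applied given the covariates, bounds the risk below by $cA^2\asymp\eps_n^2$.

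\medskip
\emph{Step 5: a design with a density.} Under (M$_\alpha$), let $\mu_0$ now be the image under $\Phi$ of the uniform law on the cube. Its density with respect to the volume measure of the graph is $\asymp1$. The balls in \eqref{eq:values} have volume $\asymp1/J$, so the selected functions are still more than $t_0\asymp A$ apart in $L^2(\mu_0)$.

Let $P(t)$ be the largest number of them at mutual distances greater than $t$. Then $P(t_0)\ge2^{J/5}$, $P(2)=1$ and $\ln(2/t_0)\lesssim\ln n$. Hence $\ln(P(t)/P(2t))\gtrsim J/\ln n$ for some $t\ge t_0$. A maximal $2t$-packing is a $2t$-cover, so some ball of radius $2t$ contains $P(t)/P(2t)$ or more of the functions, at mutual distances greater than $t$. Multiply them by $c\,t_0/(t\sqrt{\ln n})\le1$. They remain in $\HH^\beta$, their separation is $\gtrsim cA/\sqrt{\ln n}$, and the divergences between the laws of $\mathbb X^n$ are $\lesssim c^2J/\ln n$. For small $c$, Fano's lemma gives the last claim of the theorem. \qed

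\subsection{Proof of Theorem \ref{thm:jackson}}

We use Shepard's weighted average of Taylor polynomials \cite{Far}, and we bound kernel eigenvalues by approximation, in the spirit of \cite{Bel}. The two fit together because the denominator in Shepard's formula is the degree function of the graph.

Let $\mathbb H$ be the reproducing kernel Hilbert space of $K_h$. For any centre $c\in\R^D$,
\[
K_h(x,x')=K_h(x,c)\,K_h(x',c)\sum_{j\ge0}\frac{\ip{x-c,x'-c}^j}{j!\,h^{2j}} .
\]
Hence $\mathbb H$ consists of the functions
\begin{equation}\label{eq:rkhs}
F(x)=K_h(x,c)\sum_{j\ge0}A_j\Big(\frac{x-c}h,\dots,\frac{x-c}h\Big),\qquad\norm F_{\mathbb H}^2=\sum_jj!\,\norm{A_j}_{\rm HS}^2<\infty,
\end{equation}
where the $A_j$ are symmetric $j$-linear forms and HS is the Hilbert--Schmidt norm.

Composing $f$ with the orthogonal projection onto $\Span V$ keeps it in $\HH^\beta$ and preserves its values on $V$. We may therefore assume $\norm{\nabla^jf}^2_{\rm HS}\le N^j$ for $j\le k$. Let $P_i$ be the Taylor polynomial of $f$ of degree $k$ at $x_i$, and let $F_0=\sum_iP_i\,K_h(\cdot,x_i)$. By \eqref{eq:rkhs} with $c=x_i$, each summand has squared norm at most $eN^k$. So $\norm{F_0}_{\mathbb H}\le2N^{1+k/2}$. For $x\in V$,
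\[
\Big|\frac{F_0(x)}{\deg(x)}-f(x)\Big|\le\frac1{\deg(x)}\sum_iK_h(x,x_i)\,|x-x_i|^\beta\le C_\beta\big(h\sqrt{\ln N}\big)^\beta,
\]
because $\deg(x)\ge1$ and each term of the sum with $|x-x_i|>2h\sqrt{\ln N}$ is at most $C_\beta h^\beta/N$.

Give the functions on $V$ the norm $\norm g_*^2=\sum_i\deg(x_i)g(x_i)^2$. It is proportional to the norm of $L^2(\nu_h)$ and dominates the maximum norm. Define $S$ on $\mathbb H$ by $SF=(F/\deg)|_V$. Then $S^*g=\sum_ig(x_i)K_h(\cdot,x_i)$, so that
\[
SS^*=\mathrm{Id}-\mathcal L_h .
\]
Thus $\Sigma_{J,h}$ is spanned by the $J$ leading left singular vectors of $S$. Consequently, for every operator $S'$ of rank at most $J$,
\[
\dist_*(SF_0,\Sigma_{J,h})\le\norm{S-S'}\,\norm{F_0}_{\mathbb H}.
\]

Assign each $x\in V$ to the centre $c$ of a covering ball that contains it. Define $S'F(x)$ by keeping the terms $j<m$ of \eqref{eq:rkhs} and dividing by $\deg(x)$. The rank of $S'$ is at most $K\binom{D+m-1}D\le J$. With $v=|x-c|^2/h^2$, the Cauchy--Schwarz inequality bounds the square of the discarded part of \eqref{eq:rkhs} by
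\[
\norm F_{\mathbb H}^2\,e^{-v}\sum_{j\ge m}\frac{v^j}{j!}\le\norm F^2_{\mathbb H}\,(r/h)^{2m}.
\]
Hence $\norm{S-S'}\le\sqrt N\,(r/h)^m$, and the theorem follows. \qed

\begin{thebibliography}{99}
\small
\bibitem{BP} K. Ball and A. Pajor. The entropy of convex bodies with ``few'' extreme points. In \emph{Geometry of Banach Spaces}, Cambridge University Press, 1990.
\bibitem{Bel} M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. \emph{COLT}, 2018.
\bibitem{BN} M. Belkin and P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. \emph{Neural Comput.} 15, 2003.
\bibitem{BL} P. Bickel and B. Li. Local polynomial regression on unknown manifolds. \emph{IMS Lecture Notes Monogr. Ser.} 54, 2007.
\bibitem{BLN} S. Bubeck, Y. Li and D. Nagaraj. A law of robustness for two-layers neural networks. \emph{COLT}, 2021.
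\bibitem{Carl} B. Carl. Metric entropy of convex hulls in Hilbert spaces. \emph{Bull. London Math. Soc.} 29, 1997.
\bibitem{CJLZ} M. Chen, H. Jiang, W. Liao and T. Zhao. Nonparametric regression on low-dimensional manifolds using deep ReLU networks. \emph{Inf. Inference} 11, 2022.
\bibitem{Far} R. Farwig. Rate of convergence of Shepard's global interpolation formula. \emph{Math. Comp.} 46, 1986.
\bibitem{FW} J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64, 2002.
\bibitem{GV} S. Ghosal and A. van der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.
\bibitem{Gon} T. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoret. Comput. Sci.} 38, 1985.
\bibitem{GBT} A. Green, S. Balakrishnan and R. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.
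\bibitem{HS} T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. \emph{Ann. Statist.} 49, 2021.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{JSLH} Y. Jiao, G. Shen, Y. Lin and J. Huang. Deep nonparametric regression on approximate manifolds: nonasymptotic error bounds with polynomial prefactors. \emph{Ann. Statist.} 51, 2023.
\bibitem{KT} A. Kolmogorov and V. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{Kpo} S. Kpotufe. $k$-NN regression adapts to local intrinsic dimension. \emph{NIPS}, 2011.
\bibitem{KP} S. Kulkarni and S. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. \emph{IEEE Trans. Inform. Theory} 41, 1995.
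\bibitem{MVZ} J. Mourtada, T. Va\v skevi\v cius and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919.
\bibitem{NI} R. Nakada and M. Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{Rosa} P. Rosa. $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503.
\bibitem{RR} P. Rosa and J. Rousseau. Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909.
\bibitem{TWCD} T. Tang, N. Wu, X. Cheng and D. Dunson. Adaptive Bayesian regression on data with low intrinsic dimensionality. arXiv:2407.09286.
\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{YD} Y. Yang and D. Dunson. Bayesian manifold regression. \emph{Ann. Statist.} 44, 2016.
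\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:bayes}}\label{app:bayes}

We use the prior mass and testing theorem for Gaussian regression with fixed design, together with the remaining mass theorem \cite[Section 8.3]{GV}. They provide a constant $C_1=C_1(\sigma)$ with the following property. Suppose that $\delta\to0$, that $n\delta^2\to\infty$, and that
\[
\Pi[\norm{f-f_0}_n\le\delta]\ge e^{-n\delta^2},\qquad\Pi[\FF^c]\le e^{-C_1n\delta^2},
\]
where $\FF$ is covered by $e^{C_2n\delta^2}$ balls of radius $\delta$ for $\norm\cdot_n$. Then, for some $M=M(\sigma,C_2)$, the expected posterior mass of $\{f\in\FF:\norm{f-f_0}_n\le M\delta\}$ tends to one.

\begin{lemma}\label{lem:series}
Consider a prior \eqref{eq:prior} that depends on the covariates only through $\mu_N$. Assume that its family has at most $N^3$ spaces, all nonzero, and that the basis of each space $E$ is orthonormal for a probability $\nu_E$ giving mass at least $N^{-2}$ to each point of $V$. Let $\delta_n$ be deterministic. Suppose that, almost surely, some space $E_0$ of the family and some $g\in E_0$ satisfy
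\[
\dim E_0\cdot\ln N\lesssim n\delta_n^2,\qquad\norm{g-f_0}_N\lesssim\delta_n,\qquad\norm g_{L^2(\nu_{E_0})}\lesssim1 .
\]
Then the posterior contracts at rate $\delta_n$.
\end{lemma}

\begin{proof}
Since $|\bar f-f_0|\le2$, we may assume that $\delta_n\to0$. Note that $n\delta_n^2\gtrsim\ln N\to\infty$. Choose $E_0$ and $g$ as functions of $\mu_N$, and put $J=\dim E_0\le N$. Given $\mu_N$, the labelled covariates are a sample drawn without replacement from all the covariates. Thus $\E\norm{g-f_0}_n^2\lesssim\delta_n^2$. Let $\delta=R\delta_n$, where $R$ is a large constant. Outside an event of probability $\lesssim R^{-2}$, we have $\norm{g-f_0}_n\le\delta/2$.

In each basis, $\max_V|\sum_jz_j\varphi_j|\le N|z|$. The coefficient vector of $g$ has norm $\lesssim1$, so $Z$ falls within $N^{-2}$ of it with probability at least $e^{-CJ\ln N}$. The space $E_0$ has prior probability at least $N^{-J-3}$. For large $R$, this gives $\Pi[\norm{f-f_0}_n\le\delta]\ge e^{-n\delta^2}$.

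Let $\FF$ be the set of series with $\dim E\le J'=C'n\delta^2/\ln N$ and $|z|\le2N$. For large $C'$ and $n$,
\[
\Pi[\FF^c]\le N^{3+J-J'}+e^{-N^2/2}\le e^{-C_1n\delta^2}.
\]
The set $\FF$ has a $1/N$-net $\mathcal G$ for the maximum norm, depending only on $\mu_N$, with $\#\mathcal G\le N^3(5N^3)^{J'}\le e^{C_2n\delta^2}$. By the theorem quoted above, the posterior concentrates on functions $f\in\FF$ with $\norm{\bar f-f_0}_n\le\norm{f-f_0}_n\le M\delta$.

Chernoff's bound remains valid for sampling without replacement \cite[Theorem 4]{Hoe}. For $g'\in\mathcal G$, the function $(\bar g'-f_0)^2$ takes values in $[0,4]$, so
\[
\mathbb P\Big(\norm{\bar g'-f_0}_n^2\le\tfrac12\norm{\bar g'-f_0}_N^2\ \Big|\ \mu_N\Big)\le\exp\big(-n\norm{\bar g'-f_0}_N^2/32\big).
\]
Take a union bound over those $g'$ with $\norm{\bar g'-f_0}_N^2\ge64C_2\delta^2$. With probability tending to one, every $f\in\FF$ then satisfies $\norm{\bar f-f_0}_N\le2\norm{\bar f-f_0}_n+C\delta$. Letting $n\to\infty$ and then $R\to\infty$ completes the proof.
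\end{proof}

Both priors satisfy the structural assumptions of Lemma \ref{lem:series}; for Prior 1 this follows from $1\le\deg\le N$ on $V$. It remains to find $E_0$ and $g$.

\medskip
\emph{Prior 2.} Take $E_0=E_{J,k}$ with $J=\lceil J_n\rceil$, and let $g$ be the orthogonal projection of $f_0$ onto it. By Theorem \ref{thm:width}, $\dim E_0\lesssim n\eps_n^2$ and $\norm{g-f_0}_N\lesssim\eps_n\ln(2n)$. The lemma applies with $\delta_n=\eps_n\ln N$.

\medskip
\emph{Prior 1.} For an integer $m\ge1$, put
\[
Q_m=(\ln N)^{1+d/2}\,N^{(k+5)d/(2m)}\binom{D+m-1}D,\qquad\delta_n=(Q_m/n)^{\beta/(2\beta+d)}.
\]
We may assume $Q_m\le n$. For large $n$, the grid of bandwidths contains an $h$ with $h\sqrt{\ln N}\asymp\delta_n^{1/\beta}$. Set
\[
r=hN^{-(k+5)/(2m)},\qquad K=\lceil(L/r)^d\rceil,\qquad J=K\binom{D+m-1}D .
\]
Then $J\ln N\lesssim Q_m\delta_n^{-d/\beta}=n\delta_n^2$. By (C) and Theorem \ref{thm:jackson}, some $g\in\Sigma_{J,h}=\Sigma_{J\wedge N,h}$ satisfies $\max_V|g-f_0|\lesssim\delta_n+1/N\lesssim\delta_n$. In particular $g$ is bounded, and the lemma applies.

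It remains to choose $m$. For $m=\lceil\ln N\rceil$, the power of $N$ in $Q_m$ is bounded, and the binomial coefficient is at most $m^D\le(1+\ln N)^D$. For $m=\lceil\sqrt{\ln N/\ln2D}\,\rceil$, the binomial coefficient is at most $(2D)^{m-1}$, and both it and the power of $N$ are at most $\exp(C\sqrt{\ln N\,\ln2D})$. The better of the two choices gives $Q_m\lesssim Q$. \qed

\end{document}
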